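# Variable Selection and Minimax Estimation for Varying-Coefficient Models with Repeated Measurements and Symmetric Errors without Moments

Claude

*Autonomous unpublished manuscript*

**SUMMARY:**

Wang and Li (2007) proved the oracle property of group SCAD in varying-coefficient models for repeated measurements when the errors have bounded variance. We assume instead that the errors at any two times both lie in a known bounded interval with probability at least $\eta$, where $\eta$ is known and may tend to zero, and that the error process or the covariate process is symmetric. No moments or densities are needed. Suppose there are a fixed number of bounded, non-collinear covariates, the coefficients lie in a known Sobolev ball of integer order $\alpha\ge2$, each of the $n$ subjects has at least two random visits, and $n\eta^2$ grows faster than every power of $\log n$. We construct an estimator with $L_2$ rate

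$$\max\Big[\Big\{\frac{1+\log(1/\eta)}{n\eta}\Big\}^{\alpha/(2\alpha+1)},\ (n\eta^2)^{-1/2}\Big].$$

A group SCAD step then selects the variables consistently and keeps this rate, provided the non-zero coefficients are of larger order. For bounded numbers of visits the rate is minimax over the model, including the logarithm. With one visit per subject the minimax rate is only $(n\eta^2)^{-\alpha/(2\alpha+1)}$. For a fixed set of non-zero coefficient functions, the oracle property extends to $p$ covariates with $\log p=o(n\eta^2)$.

*Key words and phrases:* Longitudinal data, Minimax rate, Oblivious outliers, Oracle property, Regularized estimation.

## 1. Introduction

In a longitudinal study, subject $i$ is seen at times $t_{i1},\dots,t_{iJ_i}\in[0,1]$. Each visit gives a response $y_{ij}$ and a covariate vector $x_{ij}=x_i(t_{ij})\in\mathbb R^p$. The varying-coefficient model is

$$y_{ij}=x_{ij}^T\beta(t_{ij})+\varepsilon_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,J_i,\tag{1.1}$$

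where $\varepsilon_{ij}=\varepsilon_i(t_{ij})$ and the error process is independent of the covariate process. The task is to find the non-zero functions among $\beta_1,\dots,\beta_p$ and to estimate them.

Wang and Li (2007) combined least squares with a group version (gSCAD) of the penalty of Fan and Li (2001); see also Wang, Li and Huang (2008). Their Theorem 1 assumes that $p$ is fixed and that $E\varepsilon^2(t)$ is bounded. It shows that the irrelevant coefficients are set to zero with probability tending to one, and that the others converge at rate $\max(r_n,\rho_n)$. Here $\rho_n$ is the approximation error of $L_n$ basis functions and $r_n^2=L_n\sum J_i^2/(\sum J_i)^2\ge L_n/n$. For two bounded derivatives and equal $J_i$ this gives $n^{-2/5}$.

Later work treated a one-step algorithm (Noh and Park, 2010), growing $p$ (Wei *et al.*, 2011; Xue and Qu, 2012; Cheng *et al.*, 2014) and minimax rates (Klopp and Pensky, 2015), all under moment conditions. Quantile methods (Tang *et al.*, 2013) instead need an error density bounded below near the quantile. Much weaker conditions are known for linear regression with oblivious outliers (Tsakonas *et al.*, 2014; Suggala *et al.*, 2019; d'Orsi *et al.*, 2021), which is the work closest to ours. There the errors are independent of the covariates, one of the two is symmetric, and only a fraction $\eta$ of the errors need be small. The optimal effective sample size is $n\eta^2$, far below the number $n\eta$ of accurate observations.

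This paper proves the conclusions of Wang and Li's theorem under a condition of this type, and shows that repeated measurements overcome the $n\eta^2$ limit. Put

$$\ell=1+\log(1/\eta),\quad n_1=n\eta^2,\quad n_2=n\eta/\ell,\quad R_n=\max\{n_2^{-\alpha/(2\alpha+1)},\,n_1^{-1/2}\}.\tag{1.2}$$

Under the assumptions of Section 3, the minimax rate is $n_1^{-\alpha/(2\alpha+1)}$ with one visit and $R_n$ with any fixed number $J\ge2$ of visits. A second visit therefore raises the effective sample size in the nonparametric term from $n\eta^2$ to $n\eta/\ell$. To our knowledge this rate is new. Our hypotheses and those of Wang and Li are not nested, because symmetry takes the place of mean-zero errors. Our estimator also differs from theirs, since it is not based on least squares.

Several devices are borrowed. Robust fitting on short intervals followed by linear smoothing is from Brown *et al.* (2008). One-step estimation with a learned score goes back to Stone (1975) and Bickel (1982), and adding noise to learn a score is used by Vincent (2011) and Gupta *et al.* (2023). Our scores are modelled on the least informative distributions of Huber (1981), and the logarithm is the planar one of Brezis and Gallouet (1980). Lemma 4 starts from an optimality condition familiar in experimental design (Kiefer, 1974). The main new step is to show that a lower bound on the determinant of the information in a pair of visits controls the integrated variance of the whole function.

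Section 2 describes the estimator, Section 3 states the results and Section 4 gives examples. Limitations are discussed in Section 5, and all proofs are in the Appendix.

## 2. Regularized Estimation Using Pairs of Visits and Basis Function Expansion

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_q$ for the $L_q[0,1]$ norm, $\|\cdot\|$ for the operator norm and $\preceq$ for the positive semidefinite order. Fix an integer $\alpha\ge2$ and $Q>0$, and let

$$\mathcal F=\{\beta:\ \|\beta_k\|_2^2+\|\beta_k^{(\alpha)}\|_2^2\le Q,\ k=1,\dots,p\}.$$

Members of $\mathcal F$ are uniformly bounded and uniformly Lipschitz.

Let $\Pi_L$ be the componentwise orthogonal projection onto piecewise polynomials of degree less than $\alpha$ on $L$ equal intervals. Its kernel is bounded by $CL$ and vanishes unless both arguments lie in the same interval. By Taylor's formula, $\beta-\Pi_L\beta$ has $L_2$ norm at most $CL^{-\alpha}$ and supremum norm at most $CL^{1/2-\alpha}$. Hence

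$$\|\beta-\Pi_L\beta\|_2\le CL^{-\alpha},\qquad \|\beta-\Pi_L\beta\|_4\le CL^{-7/4}.\tag{2.1}$$

We use a fine resolution $K$ and coarser resolutions $L$ and $L_0$ that divide $K$. Let $B(t)\in\mathbb R^{\alpha K}$ be the orthonormal basis of rescaled Legendre polynomials on the $K$ intervals. We identify a function in the range of $\Pi_K$ with its coefficient vector in $\mathbb R^D$, $D=p\alpha K$, and let $P$ be the matrix of $\Pi_L$. Put $\xi_{ij}=x_{ij}\otimes B(t_{ij})$, and let $U_i$ be the $2\times D$ matrix with rows $\xi_{i1}^T$ and $\xi_{i2}^T$. Visits are labelled in random order, and only visits 1 and 2 are used.

Let $\varphi_\Sigma$ be the $N(0,\Sigma)$ density on $\mathbb R^2$. For a positive definite $2\times2$ matrix $G$ with $\det G=1$, define

$$u_G(e)=1+\int_0^T\varphi_{I+vG}(e)\,dv,\qquad \psi_G(e)=-\nabla u_G(e)/u_G(e).\tag{2.2}$$

For other positive definite $G$ put $\psi_G=\psi_{G/\sqrt{\det G}}$, and for singular $G$ put $\psi_G=0$. Every $\psi_G$ is odd. Finally, let $\mathcal W$ be the finite set of positive semidefinite $D\times D$ matrices with trace at most 2 and entries in $n^{-4}\mathbb Z$.

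### 2.1. Algorithm

Split the subjects into four groups $I_1,\dots,I_4$ of nearly equal size.

**Step 1:** Divide $[0,1]$ into $K_0$ equal intervals. On each, minimize $\sum\log\cosh(y_{i1}-x_{i1}^Tb)$ over $|b|\le b_{\max}$, summing over the $i\in I_1$ with $t_{i1}$ in that interval. This gives a step function $\check\beta$. Compute $\check\beta'$ from $I_2$ in the same way, and put $\tilde\beta=\Pi_{L_0}\check\beta'$. Let $\check\gamma$ and $\tilde\gamma$ be the coefficient vectors of $\Pi_K\check\beta$ and $\tilde\beta$.

**Step 2:** For $i\in I_3\cup I_4$, draw independent vectors $z_i$ from the density $\chi(z)=\frac14\operatorname{sech}^2(z_1)\operatorname{sech}^2(z_2)$ on $\mathbb R^2$. The vector $z_i^*=-\nabla\log\chi(z_i)$ is bounded. Define

$$e_i=\sigma^{-1}\big(y_{ij}-x_{ij}^T\tilde\beta(t_{ij})\big)_{j=1,2}+z_i,\qquad S_{W,i}=U_i^T\psi_{U_iWU_i^T}(e_i),\quad W\in\mathcal W.$$

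**Step 3:** Let $\hat H_W$ and $\hat V_W$ be the averages over $I_3$ of $S_{W,i}z_i^{*T}U_i$ and $S_{W,i}S_{W,i}^T$. Put $\hat A_W=\hat H_W+\hat H_W^T-\hat V_W$. Choose a probability vector $(\pi_W)$ so that $\hat A=\sum\pi_W\hat A_W$ solves

$$\text{minimize }\operatorname{tr}\{P(\hat A+\nu I)^{-1}\}\quad\text{subject to }\hat A\succeq-\nu I/2.\tag{2.3}$$

This is feasible because $\hat A_0=0$. Put $\hat H=\sum\pi_W\hat H_W$, $\hat V=\sum\pi_W\hat V_W$ and $S_i=\sum\pi_WS_{W,i}$.

**Step 4:** With $\bar S$ the average of $S_i$ over $I_4$, compute

$$\hat\gamma=\tilde\gamma+(\hat H+\nu I)^{-1}\{\sigma\bar S+\nu(\check\gamma-\tilde\gamma)\}.\tag{2.4}$$

Let $\bar\beta$ be the function with coefficient vector $P\hat\gamma$.

**Step 5:** Let $\hat\beta$ minimize $\frac12\|g-\bar\beta\|_2^2+\sum_kp_\lambda(\|g_k\|_2)$ over $g$, where $p_\lambda$ is the SCAD penalty with shape parameter 3.7.

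By the SCAD thresholding rule (Fan and Li, 2001), $\hat\beta_k=0$ if $\|\bar\beta_k\|_2\le\lambda$, and $\hat\beta_k=\bar\beta_k$ if $\|\bar\beta_k\|_2\ge3.7\lambda$.

*Remark 1.* An estimating function with Jacobian $H$ and covariance $V$ has information $H^TV^{-1}H\succeq H+H^T-V$. Step 3 thus minimizes an empirical upper bound for the integrated variance. The term $\nu I$ represents the information in $\check\beta$.

### 2.2. Selection of tuning parameters

Let $[x]$ be the largest power of two not exceeding $x$. We take

$$K=[n^{1/4}],\quad K_0=[n_1^{1/2}],\quad L_0=[n_1^{2/9}],\quad L=[R_n^{-1/\alpha}],$$

$$\sigma^2=n_2R_n^{2+1/\alpha},\qquad \nu=\sigma^2\eta^2,\qquad T=T_0/\eta^2.$$

Here $T_0$ is a large constant fixed in Lemma 2, and $b_{\max}$ is a constant exceeding $1+\sup_{\beta\in\mathcal F}\sup_t|\beta(t)|$. It follows from (1.2) that

$$\sigma\ge1,\qquad \frac{\sigma^2L}{n_2}\le R_n^2,\qquad \frac1{\eta\sigma^2}=\frac{\ell}{n_1R_n^{2+1/\alpha}}\le\ell\,n_1^{1/4}.\tag{2.5}$$

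## 3. Large-sample Properties

Suppose $\beta_1,\dots,\beta_s$ are non-zero and the other coefficients vanish. The first three assumptions below are the design conditions of Wang and Li (2007). The last two replace their moment condition.

*Assumption 1:* The covariate processes are i.i.d., the error processes are i.i.d., and the times $t_{ij}$ are i.i.d. with a density bounded away from zero and infinity. These three collections are independent, and the $J_i$ are non-random.

*Assumption 2:* $E\{x(t)x(t)^T\}\succeq\kappa I$ for all $t$, where $\kappa>0$.

*Assumption 3:* Every coordinate of $x(t)$ is bounded in absolute value by $M_1$.

*Assumption 4:* $\Pr(|\varepsilon_{i1}|\le1,\ |\varepsilon_{i2}|\le1\mid t_{i1},t_{i2})\ge\eta$, where $\eta=\eta_n\in(0,1]$.

*Assumption 5:* Given the times, either $(\varepsilon_{i1},\varepsilon_{i2})$ has the same law as its negative, or $(x_{i1},x_{i2})$ does.

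Both processes may contain noise drawn afresh at each visit. Formally, $x_{ij}$ is a measurable function of $t_{ij}$, a subject-level random element called the path, and an independent visit-level element that is i.i.d. over visits. The same holds for $\varepsilon_{ij}$. The bound 1 in Assumption 4 is a choice of units. Some centering condition such as Assumption 5 is needed, since otherwise the errors can absorb an intercept.

Constants $c$ and $C$ depend only on $p,\alpha,Q,\kappa,M_1$ and the density bounds. They never depend on $\eta$. Probability statements hold uniformly over $\beta\in\mathcal F$ and over all laws satisfying the assumptions.

**Theorem 1.** *Let Assumptions 1–5 hold, with $p$ fixed and all $J_i\ge2$, and suppose that*

$$n\eta^2/(\log n)^r\to\infty\quad\text{for every }r>0.\tag{3.1}$$

*Then $\|\bar\beta-\beta\|_2=O_p(R_n)$. If also $\lambda_n/R_n\to\infty$ and $\min_{k\le s}\|\beta_k\|_2\ge5\lambda_n$, then*

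*(a.) with probability tending to one, $\hat\beta_k=0$ for all $k>s$ and $\hat\beta_k\ne0$ for all $k\le s$;*

*(b.) $\|\hat\beta_k-\beta_k\|_2=O_p(R_n)$ for $k=1,\dots,s$.*

For fixed functions, the condition on $\min_{k\le s}\|\beta_k\|_2$ holds eventually whenever $\lambda_n\to0$. The next theorem shows that no part of $R_n$ can be improved.

**Theorem 2.** *Fix any law of times and covariates satisfying Assumptions 1–3. Let $n\eta^2\ge1$ and all $J_i\le J$. There is $c>0$, which may also depend on $J$, such that every estimator $\hat\beta_1$ satisfies*

$$\sup\Pr(\|\hat\beta_1-\beta_1\|_2\ge c\,\delta_n)\ge c.$$

*The supremum is over $\beta\in\mathcal F$ with $\|\beta_1\|_2\ge\sqrt Q/4$ and $\beta_2,\dots,\beta_p$ known, and over symmetric error processes satisfying Assumption 4. One may take*

*(a.) $\delta_n=n_2^{-\alpha/(2\alpha+1)}$ in all cases;*

*(b.) $\delta_n=n_1^{-1/2}$ if the first covariate is constant in time;*

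*(c.) $\delta_n=n_1^{-\alpha/(2\alpha+1)}$ if all $J_i=1$. Under Assumptions 1–5, this rate is attained by $\Pi_{L'}\check\beta$ with $L'=[n_1^{1/(2\alpha+1)}]$.*

The model permits covariates that are constant in time, such as an intercept. So under (3.1), $R_n$ is its minimax rate whenever $2\le J_i\le J$.

**Corollary 1.** *Let $s$ be fixed with a known upper bound, and let $p=p_n$ satisfy $\log p=o(n\eta^2)$. Suppose Assumptions 1–5 hold with $\kappa$, $M_1$ and the density bounds free of $p$, all $J_i\ge2$, and (3.1) holds. If*

$$\lambda_n/\{\log(2p)/n_1\}^{1/5}\to\infty\quad\text{and}\quad\min_{k\le s}\|\beta_k\|_2\ge5\lambda_n,$$

*then the procedure, preceded by the screening step of Appendix D, satisfies (a) and (b) of Theorem 1.*

*Conversely, suppose $\eta\le1/2$, $n\eta^2\ge1$ and $\log p/(n\eta^2)\to\infty$. Then no procedure selects consistently, uniformly over the model, even when $s=1$ and the non-zero coefficient is the constant $\sqrt Q$.*

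## 4. Examples

*Two derivatives.* Take $\alpha=2$, which covers the coefficient functions in Corollary 1 of Wang and Li (2007). The minimax rates are as follows.

| $\eta$ | One visit | Fixed $J\ge2$ |
|---|---|---|
| constant | $n^{-2/5}$ | $n^{-2/5}$ |
| $n^{-\theta}$, $0<\theta\le1/6$ | $n^{-2(1-2\theta)/5}$ | $(n^{1-\theta}/\log n)^{-2/5}$ |
| $n^{-\theta}$, $1/6<\theta<1/2$ | $n^{-2(1-2\theta)/5}$ | $n^{-(1-2\theta)/2}$ |

After a change of units, the first row includes every symmetric error process whose marginal laws are tight.

*Mostly corrupted subjects.* Suppose a subject's error process satisfies $E\varepsilon^2(t)\le1/4$ with probability $2\eta$, and is otherwise arbitrary subject to Assumptions 1 and 5. Chebyshev's inequality gives Assumption 4. An oracle that discards the corrupted subjects is left with about $2n\eta$ of them, for which the usual rate is $(n\eta)^{-\alpha/(2\alpha+1)}$. When $\eta\ge n^{-1/(2\alpha+2)}$, Theorem 1 matches this up to the factor $\ell^{\alpha/(2\alpha+1)}$, without knowing which subjects are corrupted.

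## 5. Discussion

Under symmetry, the oracle property needs only a small probability that two errors are simultaneously moderate, and $R_n$ gives the exact order of the cost. The gain comes from using pairs of visits jointly. A bounded number of further visits does not change the worst-case rate.

The construction is theoretical, and we have not studied it numerically. It uses $\eta$, $\alpha$, $Q$ and $M_1$, and adaptation to them is not addressed. For $J_i\ge2$ we have not determined the rate when $n\eta^2$ is only polylogarithmic, and the lower bounds do not cover unbounded $J_i$. We do not claim that the signal-strength conditions for selection are minimal.

## Appendix

### Appendix A. Lemmas and proofs

Lemma 1 treats the single-visit estimators. Lemma 2 bounds the information in a pair of visits, and Lemma 3 transfers this bound to the sample. Lemma 4 turns it into a bound for the integrated variance. We omit the subject index and take $n$ large.

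**Lemma 1.** *Let $n_1\ge1$. With probability tending to one, each of the $K_0$ intervals contains at least $cn/K_0$ of the times used for $\check\beta$. Conditionally on any such allocation of subjects to intervals,*

$$E\langle\check\beta-\beta,g\rangle^2\le C\|g\|_2^2/n_1\quad\text{for all }g\in L_2[0,1]^p,\qquad E\|\Pi_{L_0}\check\beta-\beta\|_4^4\le Cn_1^{-14/9}.$$

*Proof of Lemma 1:* The first claim follows from Chernoff's bound, since $n/K_0\ge\sqrt n$. Given the allocation, the fits on different intervals are independent.

Put $h=1/K_0$ and fix an interval with $m\ge cnh$ observations. Let $b^\circ$ be the value of $\beta$ at its midpoint, let $b^\circ+d$ be the fit, and put $\varepsilon'=y-x^Tb^\circ$. Then $|\varepsilon'-\varepsilon|\le Ch$. Within the interval, $q=E\operatorname{sech}^2\varepsilon\ge c\eta$, so $1/(mq^2)\le Ch$. We use repeatedly that

$$\operatorname{sech}^2(u+v)\asymp\operatorname{sech}^2u\ \text{ for bounded }v,\qquad |(\operatorname{sech}^2)'|\le2\operatorname{sech}^2.\tag{A.1}$$

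Let $\hat g=m^{-1}\sum x\tanh\varepsilon'$, $\hat\Gamma=m^{-1}\sum xx^T\operatorname{sech}^2\varepsilon'$ and $\Gamma=E\hat\Gamma$. Assumption 5 gives $E(x\tanh\varepsilon)=0$. The summands are bounded, and $x$ is independent of $\varepsilon$ given the time. Therefore

$$|E\hat g|\le Cqh,\qquad cqI\preceq\Gamma\preceq CqI,\qquad E|\hat g|^4+E\|\hat\Gamma-\Gamma\|^4\le Cq^4h^2.$$

Outside an event of probability $Ch^2$ we have $\Gamma/2\preceq\hat\Gamma\preceq2\Gamma$. By (A.1) the average loss is then $cq$-strongly convex on $|b|\le b_{\max}$, so $|d|\le C|\hat g|/q$. As $d$ is always bounded, $E|d|^4\le Ch^2$.

Outside a further event of probability $Ch^2$ we have $|d|<1$, so the fit is an interior point. Expanding the gradient equation with (A.1) gives

$$|d-\Gamma^{-1}\hat g|\le C\big(\|\hat\Gamma-\Gamma\|\,|d|/q+|d|^2\big).$$

The right side has mean at most $Ch$. By the Cauchy–Schwarz inequality, the exceptional events contribute at most $Ch^{3/2}$ to $E|d-\Gamma^{-1}\hat g|$. Thus $|Ed|\le Ch$, and $\|E\check\beta-\beta\|_\infty\le Ch$.

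The variance of $\langle\check\beta,g\rangle$ is at most $Ch\sum_{\text{intervals}}|\int g|^2\le Ch^2\|g\|_2^2$. Since $h^2\asymp1/n_1$, the first inequality follows.

At each $t$, $\Pi_{L_0}(\check\beta-E\check\beta)$ is a sum of $K_0/L_0$ independent centered fits with weights at most $CL_0h$. Its fourth moment is therefore at most $C(L_0h^2)^2\le Cn_1^{-14/9}$. By (2.1), the bias contributes at most $C(h^4+L_0^{-7})\le Cn_1^{-14/9}$. □

In Lemmas 2–4 we assume the conditions of Theorem 1 and condition on $I_2$. Write $H_W=E\hat H_W$, $V_W=E\hat V_W$ and

$$\Phi(W)=E\{\det(UWU^T)^{1/2}\},\qquad W\succeq0.$$

The function $\Phi$ is increasing and homogeneous of degree one. Note that $e=(\varepsilon+\Delta)/\sigma+z$, where $\varepsilon=(\varepsilon_1,\varepsilon_2)^T$ and $\Delta_j=x_j^T(\beta-\tilde\beta)(t_j)$. Because $\check\beta'$ is bounded, $|\Delta|\le C$.

**Lemma 2.** *If $T_0$ is a large enough constant, then $|\psi_G|\le C\ell$ for all $G$, and*

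$$\operatorname{tr}\{W(H_W-V_W)\}\ge c\,(\eta/\ell)\,\Phi(W),\qquad W\in\mathcal W.$$

*Proof of Lemma 2:* Let $\det G=1$. Then $I+vG\succeq I$ and $\det(I+vG)\ge(1+v)^2$. So $\varphi_{I+vG}\le\{2\pi(1+v)\}^{-1}$, and its first two derivatives are at most $C/(1+v)$. It follows that $1\le u_G\le1+\log(1+T)$, that $|\psi_G|\le C\ell$, and that the Jacobian $\nabla\psi_G$ is bounded.

We have $\nabla\psi_G-\psi_G\psi_G^T=-\nabla^2u_G/u_G$. The heat equation $\partial_v\varphi_{I+vG}=\frac12\operatorname{tr}(G\nabla^2\varphi_{I+vG})$ therefore gives

$$\operatorname{tr}\{G(\nabla\psi_G-\psi_G\psi_G^T)\}=\frac{2(\varphi_I-\varphi_{I+TG})}{u_G}\ge\frac{2\varphi_I}{1+\log(1+T)}-\frac1T.\tag{A.2}$$

Condition on the times and covariates. Since $\sigma\ge1$ and $|\Delta|\le C$, Assumption 4 gives $E\varphi_I(e)\ge c_1\eta$, with $c_1$ not depending on $T_0$. Choose $T_0$ so that $c_1T_0\ge2+\log(1+T_0)$. Then $1/T\le c_1\eta/\{1+\log(1+T)\}$, so the conditional mean of (A.2) at $e$ is at least $c\eta/\ell$.

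Integration by parts in $z$ gives $E\{\psi_G(e)z^{*T}\}=E\nabla\psi_G(e)$. Thus, with $G'=UWU^T$,

$$\operatorname{tr}\{W(H_W-V_W)\}=E\operatorname{tr}\{G'(\nabla\psi_{G'}-\psi_{G'}\psi_{G'}^T)(e)\}.$$

The integrand vanishes when $G'$ is singular. Otherwise apply the conditional bound to $G=G'/\sqrt{\det G'}$. □

Put $\epsilon_n=K(\log n)^2/\sqrt n$. By (2.5) and (3.1),

$$\epsilon_n^2/\nu\le(\log n)^4/(\sqrt{n_1}\,\eta\sigma^2)\le(\log n)^5n_1^{-1/4}\to0.\tag{A.3}$$

**Lemma 3.** *With probability tending to one, the following hold for all $W\in\mathcal W$ and $v,w\in\mathbb R^D$:*

$$\max\{|v^T(\hat H_W-H_W)w|,\ |v^T(\hat V_W-V_W)w|\}\le\epsilon_n|w|\{(v^TV_Wv)^{1/2}+\epsilon_n|v|\},\tag{A.4}$$

$$V_W\preceq2\hat V_W+3\epsilon_n^2I,\qquad \hat A_W\succeq H_W+H_W^T-2V_W-6\epsilon_n^2I.\tag{A.5}$$

*Proof of Lemma 3:* The $K$ intervals divide the values of $(t_1,t_2)$ into $K^2$ cells. For a cell $\omega$, let $v_\omega$ consist of the at most $2p\alpha$ coordinates of $v$ that belong to its two intervals. Then $\sum_\omega|v_\omega|^2\le2K|v|^2$.

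On $\omega$, the score $S_W$ depends on only boundedly many entries of $W$, so it ranges over at most $n^C$ functions. Let $Y$ be $U^Tz^*$ or $S_W$. On $\omega$ we have $|w^TY|\le C\ell\sqrt K|w_\omega|$.

Apply Bernstein's inequality to $1_\omega(v^TS_W)(w^TY)$. Take a union bound over cells, functions, and $v_\omega,w_\omega$ in $n^{-1}$-nets of the unit sphere. With probability tending to one, the average over $I_3$ differs from the mean by at most

$$C\Big\{\frac{K\ell^2\log n}{n}\,E1_\omega(v^TS_W)^2\Big\}^{1/2}|w_\omega|+C\frac{K\ell^2\log n}{n}|v_\omega||w_\omega|.$$

The error from the nets is absorbed by the second term, so by homogeneity this holds for all $v$ and $w$. Summing over cells, with the Cauchy–Schwarz inequality and $\ell\le\log n$, proves (A.4).

Taking $w=v$ in (A.4) gives

$$|v^T(\hat V_W-V_W)v|\le\tfrac12v^TV_Wv+\tfrac32\epsilon_n^2|v|^2,\qquad 2|v^T(\hat H_W-H_W)v|\le\tfrac12v^TV_Wv+4\epsilon_n^2|v|^2.$$

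These imply (A.5). □

**Lemma 4.** *Let $\Omega=(\hat A+\nu I)^{-1}$ and $\tau=\operatorname{tr}(P\Omega)$. Then $\|\Omega\|\le2/\nu$, and on the event of Lemma 3,*

$$\tau\le C(L\ell/\eta+1/\nu).$$

*Proof of Lemma 4:* The first claim is the constraint in (2.3). For the second, we bound $\Phi(\Omega P\Omega)$ from above and from below.

Let $\mathcal K$ be the convex hull of the matrices $\hat A_W$. We first show that

$$\max_{A\in\mathcal K}\operatorname{tr}(WA)\ge c(\eta/\ell)\Phi(W)-(\nu/2)\operatorname{tr}W\quad\text{for every }W\succeq0.\tag{A.6}$$

By homogeneity take $\operatorname{tr}W=1$. Round the entries of $W$ and add $Dn^{-4}I$. This gives $W'\in\mathcal W$ with $W'\succeq W$ and $\operatorname{tr}(W'-W)\le2D^2n^{-4}$. By Lemma 2 and (A.5),

$$\operatorname{tr}(W'\hat A_{W'})\ge c(\eta/\ell)\Phi(W)-12\epsilon_n^2.$$

Since $\|\hat A_{W'}\|\le CK\ell^2$ and $\nu\ge1/n$, we have $\operatorname{tr}\{(W'-W)\hat A_{W'}\}=o(\nu)$. Together with (A.3), this proves (A.6).

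Problem (2.3) is convex, and $0\in\mathcal K$ is strictly feasible. The gradient of its objective at $\hat A$ is $-\Omega P\Omega$. By the Karush–Kuhn–Tucker conditions there is $Z\succeq0$ with $\operatorname{tr}\{Z(\hat A+\nu I/2)\}=0$ such that $\hat A$ maximizes $\operatorname{tr}(WA)$ over $\mathcal K$ for $W=\Omega P\Omega+Z$. For this $W$,

$$\operatorname{tr}(W\hat A)=\tau-\nu\operatorname{tr}(\Omega P\Omega)-(\nu/2)\operatorname{tr}Z\le\tau-(\nu/2)\operatorname{tr}W.$$

Comparing with (A.6) and using the monotonicity of $\Phi$, we obtain

$$c(\eta/\ell)\,\Phi(\Omega P\Omega)\le\tau.\tag{A.7}$$

For the lower bound, let $\Sigma=E\xi_1\xi_1^T$. This matrix is block diagonal with one block per interval, and $\Sigma\succeq cI$. Hence $\Sigma^{-1}\xi_j$ represents a function supported on one of the $K$ intervals, with $L_2$ norm at most $C\sqrt K$. Its $L_1$ norm is at most $C$, so $g_j=P\Sigma^{-1}\xi_j$ satisfies $|g_j|^2\le CL$.

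Put $a_{jk}=g_j^TP\Omega\xi_k=\xi_j^T\Sigma^{-1}P\Omega\xi_k$. The Gram matrix of $P\Omega\xi_1$ and $P\Omega\xi_2$ is $U\Omega P\Omega U^T$. The Cauchy–Binet formula and the Cauchy–Schwarz inequality therefore give

$$a_{11}a_{22}-a_{12}a_{21}\le|g_1||g_2|\det(U\Omega P\Omega U^T)^{1/2}.\tag{A.8}$$

Given the covariate path, $\xi_1$ and $\xi_2$ are i.i.d., with second moment matrix at most $CI$. By Jensen's inequality, $Ea_{11}a_{22}\ge(Ea_{11})^2=\tau^2$. With $\|\cdot\|_F$ the Frobenius norm, we also have

$$E|a_{12}a_{21}|\le Ea_{12}^2\le C\|\Sigma^{-1}P\Omega\|_F^2\le C\operatorname{tr}(P\Omega^2P)\le C\tau/\nu.$$

Taking expectations in (A.8) and using (A.7),

$$\tau^2-C\tau/\nu\le CL\,\Phi(\Omega P\Omega)\le CL(\ell/\eta)\tau.$$

Dividing by $\tau$ completes the proof. □

### Appendix B. Proof of Theorem 1

Condition on $I_2$, on $I_3$ with its added noise, and on the allocation of $I_1$ to intervals. We work on the events of Lemmas 1 and 3.

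Put $\Lambda=\hat H+\nu I$ and $\Xi=\hat V+\nu I$. Then $\Lambda+\Lambda^T-\Xi=\Omega^{-1}$ is positive definite, so $\Lambda$ is invertible. Expanding $(\Lambda-\Xi)^T\Xi^{-1}(\Lambda-\Xi)\succeq0$ gives $\Lambda^T\Xi^{-1}\Lambda\succeq\Omega^{-1}$, that is,

$$\Lambda^{-1}\Xi\Lambda^{-T}\preceq\Omega.\tag{B.1}$$

For a subject in $I_4$, convexity, (A.3) and (A.5) give

$$ESS^T\preceq\sum\pi_WV_W\preceq2\Xi.\tag{B.2}$$

Let $\gamma$ be the coefficient vector of $\Pi_K\beta$, and put $h=\gamma-\tilde\gamma$. By (2.4),

$$\hat\gamma-\gamma=\Lambda^{-1}(X_1+X_2),\qquad X_1=\sigma(\bar S-ES)+\nu(\check\gamma-\gamma),\qquad X_2=\sigma ES-\hat Hh.$$

*The term $X_1$.* Since $\nu^2/n_1=\nu\sigma^2/n$, Lemma 1 and (B.2) give $EX_1X_1^T\preceq C(\sigma^2/n)\Xi$. By (B.1), Lemma 4 and (2.5),

$$E|P\Lambda^{-1}X_1|^2\le C\sigma^2\tau/n\le C(\sigma^2L/n_2+1/n_1)\le CR_n^2.\tag{B.3}$$

*The term $X_2$.* Write $S=S(U,e)$. This function is odd in $e$ and also odd in $U$. Either case of Assumption 5 therefore gives $ES(U,\varepsilon/\sigma+z)=0$. Changing variables in $z$, we obtain

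$$E\{S(U,e)\,\chi(z+\Delta/\sigma)/\chi(z)\}=0.$$

The function $\log\chi$ has bounded first and second derivatives, and $\Delta/\sigma$ is bounded. So the ratio equals $1-z^{*T}\Delta/\sigma+O(|\Delta|^2/\sigma^2)$, uniformly in $z$. For every $v$, it follows that

$$|v^T\{\sigma ES-E(Sz^{*T}\Delta)\}|\le C\sigma^{-1}E(|v^TS||\Delta|^2).$$

Now $\Delta=Uh+r$, where $E|r|^2\le CK^{-4}\le C/n$ by (2.1). Moreover $E(Sz^{*T}U)=\sum\pi_WH_W$ and $|h|\le\|\beta-\tilde\beta\|_4$. The Cauchy–Schwarz inequality, (A.4) and (B.2) yield

$$|v^TX_2|\le C(v^T\Xi v)^{1/2}\big\{n^{-1/2}+\sigma^{-1}\|\beta-\tilde\beta\|_4^2+\epsilon_n\|\beta-\tilde\beta\|_4\big\}.$$

Take $v=\Lambda^{-T}w$ with $|w|=1$. By (B.1), $v^T\Xi v\le2/\nu$. Lemma 1, applied to $I_2$, gives $\|\beta-\tilde\beta\|_4=O_p(n_1^{-7/18})$. With (2.5) and (A.3) we conclude that

$$|\Lambda^{-1}X_2|=O_p\big\{n_1^{-1/2}+\ell\,n_1^{1/4-7/9}+(\log n)^{5/2}n_1^{-1/8-7/18}\big\}.$$

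The last two exponents are $-19/36$ and $-37/72$, both less than $-1/2$. By (3.1), $|\Lambda^{-1}X_2|=O_p(n_1^{-1/2})$.

Combining this with (B.3) and (2.1),

$$\|\bar\beta-\beta\|_2\le|P(\hat\gamma-\gamma)|+CL^{-\alpha}=O_p(R_n).$$

If $\lambda_n/R_n\to\infty$, then $\|\bar\beta-\beta\|_2\le\lambda_n$ with probability tending to one. On that event $\|\bar\beta_k\|_2\le\lambda_n$ for $k>s$, and $\|\bar\beta_k\|_2\ge4\lambda_n$ for $k\le s$. Step 5 sets the former to zero and leaves the latter unchanged, which proves (a) and (b). □

### Appendix C. Proof of Theorem 2

*A general reduction.* Let $a\in(0,1]$ and $n_*\ge1$ satisfy $an_*^{1/(2\alpha+1)}\ge c$. Suppose that adding to $\beta_1$ any function $g$ supported in $[0,a]$ changes the law of one subject by a squared Hellinger distance of at most

$$C\|g\|_2^2\,an_*/n.\tag{C.1}$$

We claim that the lower bound then holds with $\delta_n=n_*^{-\alpha/(2\alpha+1)}$.

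Divide $[0,a]$ into $m=\lceil an_*^{1/(2\alpha+1)}\rceil$ equal intervals. On them place rescaled copies $\phi_1,\dots,\phi_m$ of a fixed smooth bump, each of unit $L_2$ norm. Consider

$$\beta_1=\sqrt Q/2+\{c_2/(an_*)\}^{1/2}\sum_l\omega_l\phi_l,\qquad\omega\in\{0,1\}^m.$$

The squared Sobolev norm of the perturbation is at most $Cc_2(m/a)^{2\alpha+1}/n_*\le Cc_2$. For small $c_2$ these functions are admissible. By (C.1), the laws of the whole sample under neighbouring $\omega$ are then within squared Hellinger distance $1/4$.

Under this condition, Assouad's lemma (Tsybakov, 2009, Theorem 2.12) says that every estimator of $\omega$ has worst-case expected Hamming loss at least $m/4$. The loss is therefore at least $m/8$ with probability at least $1/8$. Apply this to the hypothesis nearest to $\hat\beta_1$. Since $m/(an_*)\ge n_*^{-2\alpha/(2\alpha+1)}$, the claim follows.

We also use the fact that translating a density $f$ by $d$ changes it by a squared Hellinger distance of at most $|d|^2\mathcal J(f)/4$, where $\mathcal J(f)=\int|\nabla f|^2/f$. Let $Z$ have density $\cos^2(\pi u/2)$ on $[-1,1]$. Its Fisher information is finite, and $\Pr(|Z|\le\eta)\ge\eta$.

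*Parts (b) and (c).* Take $\varepsilon(t)\equiv Z/\eta$, which satisfies Assumption 4 and has Fisher information $C\eta^2$. If all $J_i=1$, then (C.1) holds with $a=1$ and $n_*=n_1$. This gives the lower bound in (c). The upper bound follows from Lemma 1 and (2.1), which bound the conditional mean squared error of $\Pi_{L'}\check\beta$ by $C(L'/n_1+L'^{-2\alpha})$.

For (b), compare $\beta_1\equiv\sqrt Q/2$ with $\beta_1\equiv\sqrt Q/2+c_2n_1^{-1/2}$. The first covariate is constant in time, so the change amounts to translating the single variable $Z/\eta$. The squared Hellinger distance between the two samples is at most $Cc_2^2$, and the two-point bound gives (b).

*Part (a).* Let $\eta_0$ be a small absolute constant. If $\eta>\eta_0$, take independent copies of $Z$ as errors and use (C.1) with $a=1$ and $n_*=n\asymp n_2$.

Now let $\eta\le\eta_0$, and put

$$a=1/\ell,\qquad V=1/\eta,\qquad A=10\eta/\ell^2,\qquad w(v)=1+\log(V/v).$$

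Let $\mu$ have density $Aw(v)$ on $[1,V]$. This part has mass at most $2AV=20/\ell^2\le1$, and we put the remaining mass at $v=\eta^{-2}$. For each subject draw $v$ from $\mu$. Given $v$, let the errors be independent centered normal variables, with variance $v$ at times in $[0,a]$ and variance 1 elsewhere.

This process is symmetric. It satisfies Assumption 4, because the probability there is at least

$$0.46\int_1^VAw(v)\,\frac{dv}{v}=0.23A(\ell^2-1)\ge\eta.$$

Let $\mathcal J_k$ be the Fisher information of the joint density of $k$ errors at times in $[0,a]$. We claim that

$$\mathcal J_1\le C\eta/\ell^2,\qquad \mathcal J_2\le C\eta/\ell,\qquad \mathcal J_k\le Ck\eta.\tag{C.2}$$

The last bound follows from the convexity of $\mathcal J$ and $\int v^{-1}d\mu\le C\eta$.

For $k=1,2$ we use the subadditivity of $\mathcal J$. The atom of $\mu$ contributes at most $2\eta^2\le CA$, so it suffices to treat the subdensity $f$ arising from $v\in[1,V]$. Write $y=|e|^2$ for $e\in\mathbb R^k$. By the Cauchy–Schwarz inequality, the region $y>V/2$ contributes at most

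$$\int_1^VE(yv^{-2};\,y>V/2\mid v)\,d\mu\le\frac2V\int_1^VE(y^2v^{-2}\mid v)\,d\mu\le CA.$$

For $0<y\le V/2$, use $w(v)\le w(y)+\log_+(y/v)$ and substitute $v=yu$. This gives

$$|\nabla f|\le CA\sqrt y\int_1^Vv^{-k/2-1}\exp\{-y/(2v)\}\,w(v)\,dv\le CAy^{(1-k)/2}w(y).$$

We also have $f\ge cA\int_{\max(y,1)}^Vv^{-k/2}w(v)\,dv$.

If $k=1$, then $f\ge cA\sqrt V$, and the region $y\le V/2$ contributes at most $CAV^{-1/2}\int_0^{\sqrt V}w(u^2)^2du\le CA$.

If $k=2$ and $1\le y\le V/2$, then $f\ge cAw(y)^2$, so $|\nabla f|^2/f\le CA/y$. If $k=2$ and $y\le1$, then $f\ge cA\ell^2$ and $|\nabla f|\le CA\ell$. Integrating over the disc $y\le V/2$ gives at most $CA\ell$. This proves (C.2).

Given that one visit falls in $[0,a]$, at least one other visit does so with probability at most $Ca$, and at least two others with probability at most $Ca^2$. Errors outside $[0,a]$ are independent of those inside. The squared Hellinger distance for one subject is therefore at most

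$$C\|g\|_2^2(\mathcal J_1+a\mathcal J_2+a^2\eta)\le C\|g\|_2^2\,\eta/\ell^2.$$

This is (C.1) with $n_*=n_2$. Finally, $n_1\ge1$ gives $an_2^{1/(2\alpha+1)}\ge\ell^{-1}(\eta\ell)^{-1/(2\alpha+1)}\ge c$. □

### Appendix D. Proof of Corollary 1

Here the constants depend on the bound for $s$ in place of $p$.

Use half of the subjects for screening. Repeat the first fit of Step 1 with $L_1=\lceil\{n_1/\log(2p)\}^{1/5}\rceil$ intervals and the constraint $\sum_k|b_k|\le b_*$, where $b_*$ is a constant bounding $\sum_k|\beta_k(t)|$. Call the resulting step function $\beta^\dagger$, and retain the variables with $\|\beta_k^\dagger\|_2>\lambda_n$.

As in Lemma 1, condition on an allocation in which each interval has $m\ge cn/L_1$ observations. Fix an interval, define $b^\circ$ and $q$ as there, and put

$$\mathcal R(b)=E\{\log\cosh(y-x^Tb)-\log\cosh\varepsilon\}.$$

For feasible $b$, the quantity $x^T\{\beta(t)-b\}$ is bounded. Assumption 5 and (A.1) give $\mathcal R(b)\asymp E[\operatorname{sech}^2(\varepsilon)\{x^T(\beta(t)-b)\}^2]$. Hence

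$$\mathcal R(b)-\mathcal R(b^\circ)\ge cq|b-b^\circ|^2-CqL_1^{-2}.$$

The function $\log\cosh$ is 1-Lipschitz. By symmetrization and contraction (Ledoux and Talagrand, 1991), the empirical version of $\mathcal R(b)-\mathcal R(b^\circ)$ has expected uniform deviation at most $C\{\log(2p)/m\}^{1/2}$ over the constraint set. Since $q\ge c\eta$,

$$E\|\beta^\dagger-\beta\|_2^2\le C\big[L_1^{-2}+\{L_1\log(2p)/n_1\}^{1/2}\big]\le C\{\log(2p)/n_1\}^{2/5}=o(\lambda_n^2).$$

So exactly the $s$ relevant variables are retained, with probability tending to one. We have $n_2\ge n_1$, which gives $R_n\le n_1^{-2/5}=o(\lambda_n)$. Theorem 1, applied to these variables and the other half of the subjects, gives (a) and (b).

For the converse, let the covariates be independent random signs that are constant in time. Let $\varepsilon(t)\equiv\varepsilon\sim N\{0,(2\eta)^{-2}\}$, which satisfies Assumption 4 when $\eta\le1/2$. Consider the $p$ models in which one coefficient equals $\sqrt Q$ and the rest vanish. The Kullback–Leibler divergence between any two of them is $4Qn_1=o(\log p)$. By Fano's inequality, the worst-case probability of selecting the wrong model tends to one. □
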